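# The hardest golf courses, or: The exact worst-case exponent for 2 and for n − 1 stroke lengths

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the golf problem of Rinaldi, Voigt and Woeginger, $n$ integer distances must be played with $k$ freely chosen stroke lengths and as few strokes as possible. We fix $n>k$ and ask how large the optimum can be when all distances are at most $\Delta$. For $k=n-1$ the answer is $\Delta^{2/(k(k+1))+o(1)}$, and for $k=2$ it is $\Delta^{(n-2)/(2n-3)+o(1)}$. Explicit courses attain both exponents. For the remaining $k$ we determine the exponent within a factor $(n-1)/\max\{k,n-k\}<2$. All bounds hold for real and for integral stroke lengths.

*Keywords:* golf problem – non-linear mixed integer program – worst case – decomposition of integer vectors – geometry of numbers.

## 1. Introduction

Here is a golf puzzle from the point of view of the architect.

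> *An architect builds nine holes whose lengths are integers between 1 and Δ. A golfer studies the plans and then practises two stroke lengths of her choice. She may play them forwards or backwards, and she must reach every hole exactly. How many strokes can the architect force? What if the golfer has time to practise eight lengths?*

With the lengths $1$ and $\lceil\sqrt\Delta\rceil$ the golfer needs $O(\Delta^{1/2})$ strokes. With eight lengths, positional notation gives $O(\Delta^{1/8})$. Can she always do much better? And what do the hardest courses look like?

The *golf problem* was introduced by Rinaldi, Voigt and Woeginger [6]. For a vector $d=(d_1,\dots,d_n)$ of positive integers it is the program

$$\mathrm{OPT}_k(d)=\min\Big\{\sum_{i,j}|z_{ij}|\;:\;\sum_{j=1}^k s_jz_{ij}=d_i\ \text{ for all } i,\quad s_j\ge0,\quad z_{ij}\in\mathbb Z\Big\}.$$

A solution is *integral* if all $s_j$ are integers. For $k<n$, let $\theta(n,k)$ be the infimum of all $\theta$ such that $\mathrm{OPT}_k(d)=O((\max_i d_i)^\theta)$ for all courses $d$ with $n$ holes. Lemma 2.2 of [6] bounds the optimum by $\sum d_i$, and positional notation improves this to $\theta(n,k)\le1/k$. We know of no better earlier upper bound. Our main results are

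$$\theta(k+1,k)=\frac{2}{k(k+1)}\quad(k\ge1),\qquad\qquad \theta(n,2)=\frac{n-2}{2n-3}\quad(n\ge3).$$

The closest earlier work concerns Schinzel's problem on the decomposition of integer vectors; see Chaładus and Schinzel [4], Schinzel [7], Aliev, Schinzel and Schmidt [2], and Aliev and Gruber [1]. Every nonzero $d\in\mathbb Z^n$ lies in the span of $k$ independent integer vectors whose lengths have *product* $O(|d|^{(n-k)/(n-1)})$, and this exponent is optimal. The golfer, however, pays for the *longest* vector, and there the product bound gives nothing below $1/k$. If the lengths could always be balanced, the exponent would be $(n-k)/(k(n-1))$. Our results show that this fails for $k=2$ and for $k=n-1\ge2$, and they determine by how much.

Section 2 translates the problem into the language of lattices, and Section 3 constructs the hard courses. Section 4 gives a criterion for the existence of cheap solutions, based on the non-divergence theorem of Kleinbock and Margulis [5]. Sections 5 and 6 verify the criterion for $k=n-1$ and for $k=2$. Section 7 treats the other values of $k$, and Section 8 returns to the puzzle.

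## 2. First observations

All norms $|\cdot|$ are Euclidean, also on exterior powers. The constants implied by $\ll$, $\gg$ and $\asymp$ may depend on $n$, on $\varepsilon$, and on the degrees of the polynomials involved. They never depend on $d$.

We use some standard facts from the geometry of numbers (see Schmidt [8, Chapter I]). A lattice $L$ with successive minima $\lambda_i(L)$ has a *reduced basis* $b_1,b_2,\dots$, ordered by length, such that

$$|b_i|\asymp\lambda_i(L),\qquad \prod_i|b_i|\asymp\det L,\qquad \Big|\sum_i x_ib_i\Big|\asymp\max_i|x_i||b_i|\quad(x_i\in\mathbb R).\tag{1}$$

The *height* of a rational subspace $V\subseteq\mathbb R^n$ is $h(V)=\det(V\cap\mathbb Z^n)$. It satisfies

$$h(V^\perp)=h(V),\qquad h(V+W)\ll h(V)\,h(W).\tag{2}$$

Let $R_k(d)$ be the least $R$ such that $d$ lies in the real span of at most $k$ integer vectors of length at most $R$. Nonzero integer vectors have length at least 1, so (1) gives

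$$R_k(d)\ll h(V)\qquad\text{whenever } d\in V\text{ and }\dim V=k.\tag{3}$$

**Lemma 2.1.** *We have $\mathrm{OPT}_k(d)\ge R_k(d)$. Conversely, there is an integral solution with $O(R_k(d))$ strokes in which all stroke lengths are $O(|d|)$.*

**Proof.** In any solution, $d$ lies in the span of the columns of $(z_{ij})$, and no column is longer than the objective value. Conversely, let $V$ be a span attaining $R_k(d)$, and write $d=\sum s_jb_j$ in a reduced basis of $V\cap\mathbb Z^n$. The $s_j$ are integers, and (1) gives $|b_j|\ll R_k(d)$ and $|s_j|\ll|d|$. Changing signs of basis vectors makes all $s_j$ non-negative. ∎

It therefore suffices to estimate $R_k(d)$.

## 3. Two hard courses

Let $X\ge2$ be an integer.

**Lemma 3.1.** *For $1\le k<n$, the course $d=(1,X,\dots,X^{n-1})$ satisfies*
$$R_k(d)\gg X^{2(n-k)/\min\{n,2k\}}.$$

**Proof.** Put $R=R_k(d)$ and $m=n-k$. Adding unit vectors if necessary, we find a $k$-dimensional space $V\ni d$ spanned by integer vectors of length at most $R$. Then $h(V)\le R^k$.

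Identify $\mathbb R^n$ with the polynomials in $T$ of degree less than $n$. All elements of $V^\perp$ vanish at $X$, so $V^\perp=(T-X)G$ for a rational space $G$ of dimension $m$. Multiplication by the monic polynomial $T-X$ maps the integer points of $G$ onto those of $V^\perp$. It stretches every vector by a factor of at least $X-1$. Hence
$$h(V)\ge(X-1)^m\,h(G).$$

The space $W=G+TG$ contains $V^\perp$ and has dimension $m+j$ for some $j\le\min\{m,k\}$. By (2), $h(W^\perp)\ll h(G)^2$. Since $V$ is spanned by $W^\perp$ and $j$ integer vectors of length at most $R$, we get $h(V)\ll h(G)^2R^j$. Altogether
$$(X-1)^{2m}h(G)^2\le h(V)^2\ll h(G)^2R^{k+j},$$
and $k+j\le\min\{n,2k\}$. ∎

**Lemma 3.2.** *For $n\ge3$, the course $d=(1,X,\dots,X^{n-2},X^{2n-3})$ satisfies $R_2(d)\gg X^{n-2}$.*

**Proof.** Let $V\ni d$ be a plane spanned by two integer vectors of length at most $R=R_2(d)$. The vectors $u_i=Xe_i-e_{i+1}$ with $1\le i\le n-2$ are orthogonal to $d$.

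Suppose first that they are all orthogonal to $V$. Then the first $n-1$ coordinates of each spanning vector form an integer multiple of $(1,X,\dots,X^{n-2})$. One of these multiples is nonzero, so $R\ge X^{n-2}$.

Otherwise, extend $d$ to a basis $d,w$ of $V\cap\mathbb Z^n$. Some $u_i\cdot w$ is a nonzero integer, so $w$ has distance at least $1/(X+1)$ from the line $\mathbb Rd$. Thus $R^2\ge h(V)\ge X^{2n-3}/(X+1)$. ∎

## 4. A criterion for cheap solutions

For the upper bounds we let $V$ vary in a family with integer parameters $a=(a_1,\dots,a_r)$, where $r\le n$. A member of small height may still be expensive, because its reduced basis may be very unbalanced. We show that a cheap member exists unless the imbalance is explained by a polynomial identity in $a$.

Let $B_1,\dots,B_r\ge1$. The *box* is the set of real $a$ with $|a_i|\le B_i$ for all $i$. For a vector-valued polynomial $f=\sum_\alpha f_\alpha a^\alpha$, let $\|f\|$ be the length of its coefficient vector, and let $\|f\|_B$ be the maximum of $|f(a)|$ on the box. For boundedly many polynomials of bounded degree, rescaling to the unit cube and compactness give

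$$\|f\|_B\asymp\max_\alpha|f_\alpha|B^\alpha,\qquad\quad \max_{a\in\text{box}}\ \prod_i|f_i(a)|\asymp\prod_i\|f_i\|_B.\tag{4}$$

Put $K=\mathbb Q(a)$. A vector over $\mathbb Z[a]$ is *primitive* if its entries have no common factor other than $\pm1$. A $j$-dimensional subspace $E\subseteq K^L$ has a primitive Plücker vector $p(E)\in\bigwedge^j\mathbb Z[a]^L$, unique up to sign. We set $h_B(E)=\|p(E)\|_B$. In estimates for $h_B(E)$, constants may depend on the degree of $p(E)$.

**Theorem 4.1** (Kleinbock and Margulis [5]). *Let $A(x)$ be a matrix with $\ell$ columns whose entries are real polynomials in $x\in\mathbb R^r$, and which has rank $\ell$ for all $x$. Let $\rho>0$, and suppose that*
$$\max_{x\in[-1,1]^r}|A(x)v_1\wedge\dots\wedge A(x)v_i|\ge\rho^i$$
*for all $i\ge1$ and all independent $v_1,\dots,v_i\in\mathbb Z^\ell$. Then there is an $x\in[-1,1]^r$ such that $|A(x)v|\ge c\rho$ for all nonzero $v\in\mathbb Z^\ell$. Here $c>0$ depends only on $r$ and on the format and degree of $A$.*

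This is Theorem 5.2 of [5] applied to $\rho^{-1}(A^{\mathsf T}A)^{1/2}$. Its hypothesis on $(C,\alpha)$-good functions holds uniformly for norms of polynomial vectors of bounded degree.

For a point $b$, we write $f^b(a)=f(b+a)$.

**Lemma 4.2.** *Fix $L$ and $N$. Let $S\subseteq K^L$ be a subspace such that $h_B(E)\gg\rho^{\dim E}$ for all nonzero subspaces $E\subseteq S$. Then the box contains an integer point $b$ such that $\|f^b\|\gg\rho$ for all nonzero $f\in S\cap\mathbb Z[a]^L$ of degree at most $N$.*

**Proof.** These $f$, together with 0, form a free abelian group $M$ of bounded rank. We may assume $M\neq0$. Expand
$$f(a+\tau)=\sum_{|\alpha|\le N}(J_\alpha f)(a)\,\tau^\alpha,$$
and put $Jf=(J_\alpha f)_\alpha$. This vector has entries in $\mathbb Z[a]$, and $|Jf(b)|=\|f^b\|$. At every real point, $J$ is injective on $M\otimes\mathbb R$.

Let $f_1,\dots,f_i\in M$ be independent over $\mathbb Z$. Then $\omega=Jf_1\wedge\dots\wedge Jf_i$ is nonzero and has bounded degree. We claim that $\|\omega\|_B\gg\rho^i$.

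Let $\Gamma$ be the $K$-span of $Jf_1,\dots,Jf_i$. Order the indices $\alpha$ by total degree, breaking ties arbitrarily, and define
$$E_\alpha=\{g_\alpha:\ g\in\Gamma,\ g_\beta=0\text{ for all }\beta\text{ before }\alpha\}\subseteq K^L.$$
The dimensions of these spaces add up to $i$.

Each $E_\alpha$ lies in $S$. Indeed, let $v\in\mathbb Z[a]^L$ be orthogonal to $S$. The identity $v(a+\tau)\cdot\sum_\beta g_\beta\tau^\beta=0$ holds for $g=Jf$ with $f\in M$, and hence for all $g\in\Gamma$. If $g$ vanishes before $\alpha$, the coefficient of $\tau^\alpha$ gives $v(a)\cdot g_\alpha=0$.

Choose a basis of $\Gamma$ in block echelon form. It shows that the component of $\omega$ in $\bigotimes_\alpha\bigwedge^{\dim E_\alpha}K^L$ equals $\gamma\bigotimes_\alpha p(E_\alpha)$ for some nonzero $\gamma\in K$; here the zero spaces are omitted. The tensor product is primitive by Gauss's lemma, so $\gamma\in\mathbb Z[a]$. All factors therefore have bounded degree, and (4) yields
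$$\|\omega\|_B\gg\prod_\alpha h_B(E_\alpha)\gg\rho^i.$$

This proves the claim. Theorem 4.1, in the variables $x_i=a_i/B_i$, now gives a real point $b$ with the desired property. Round its coordinates towards zero. This bounded translation changes every $\|f^b\|$ by a bounded factor. ∎

Let $H\ge1$. We use two types of $k$-dimensional spaces $V\subseteq K^n$ containing $d$. In both, $u$ and $w$ denote vectors in $\mathbb Z[a]^n$ of degree at most 1.

- *Type I:* $k=n-1$ and $V=u^\perp$, where $u\ne0$, $u\cdot d=0$ and $\|u\|_B\ll H$.
- *Type II:* $k=2$ and $V=Kd+Kw$, where $d\wedge w\neq0$, $\|d\wedge w\|_B\ll H$ and $|d|\ll H^2$.

The next lemma uses the auxiliary polynomials of Thue and Siegel, combined with Minkowski's second theorem in the manner of Bombieri and Vaaler [3].

**Lemma 4.3.** *Let $V$ be of type I or II, let $\varepsilon>0$, and let $b$ be an integer point of the box. Then $V$ has a $K$-basis $z_1,\dots,z_k\in\mathbb Z[a]^n$, of degrees bounded in terms of $n$ and $\varepsilon$ alone, such that $\prod_i\|z_i^b\|\ll H^{1+\varepsilon}$.*

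**Proof.** Translate $b$ to the origin. Then $\|u\|\ll H$ or $\|d\wedge w\|\ll H$, respectively. Let $\mathcal P_t$ be the group of integer polynomials of degree less than $t$ in each variable. Its rank is $s=t^r$. We define a lattice $M\subseteq V\cap\mathcal P_t^n$, normed by $\|\cdot\|$.

In type I, let $M=V\cap\mathcal P_t^n$. It is defined by at most $(t+1)^r$ integer equations of norm $O(H)$. So its rank is at least $nt^r-(t+1)^r$, and $\det M\ll H^{(t+1)^r}$ by (2).

In type II, let $M=\mathcal P_td+\mathcal P_{t-1}w$, of rank $t^r+(t-1)^r$. Write $w=\varphi d+w^\perp$ with $w^\perp\perp d$. The real polynomial $\varphi$ has degree at most 1, so replacing $w$ by $w^\perp$ does not change the determinant. Since $\|w^\perp\|\ll H/|d|$,
$$\det M\ll|d|^{t^r}(H/|d|)^{(t-1)^r}\ll H^{2t^r-(t-1)^r}.$$

Choose $\eta\in(0,1)$ with $(1+\eta)/(1-\eta)\le1+\varepsilon$. For a sufficiently large $t=t(n,\eta)$, in both types $M$ has rank at least $(k-\eta)s$ and $\det M\ll H^{(1+\eta)s}$.

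An $i$-dimensional subspace of $K^n$ projects injectively to some $i$ coordinates. It therefore meets $M$ in a group of rank at most $is$. For $i=1,\dots,k$ we can thus choose a shortest $z_i\in M$ outside the $K$-span of its predecessors, and then $\|z_i\|\le\lambda_{(i-1)s+1}(M)$. All minima of $M$ are at least 1, so (1) gives
$$\Big(\prod_i\|z_i\|\Big)^{(1-\eta)s}\ll\det M\ll H^{(1+\eta)s}.\qquad∎$$

**Theorem 4.4.** *Let $V$ be of type I or II with $k\ge2$, and let $R\ge1$. Suppose that every nonzero subspace $E\subseteq\bigwedge^{k-1}V\subseteq\bigwedge^{k-1}K^n$ satisfies*
$$h_B(E)\gg(H/R)^{\dim E}.\tag{5}$$
*Then $R_k(d)\ll RH^\varepsilon$ for every $\varepsilon>0$.*

**Proof.** Apply Lemma 4.2 to $S=\bigwedge^{k-1}V$, with $N$ equal to $k$ times the degree bound of Lemma 4.3. For the resulting point $b$, take the basis of Lemma 4.3, ordered so that $\|z_k^b\|$ is largest. Then
$$\prod_{i<k}\|z_i^b\|\gg\|(z_1\wedge\dots\wedge z_{k-1})^b\|\gg H/R,$$
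and hence $\|z_k^b\|\ll RH^\varepsilon$.

The polynomial $z_1^b\wedge\dots\wedge z_k^b$ is nonzero and has bounded degree. So it does not vanish at some integer point $\tau$ with bounded coordinates. The integer vectors $z_i^b(\tau)$ are independent and have length $O(RH^\varepsilon)$. Their span contains $d$, because $d\wedge z_1\wedge\dots\wedge z_k=0$ identically. ∎

## 5. The case with n − 1 stroke lengths

Let $k=n-1$. Take a reduced basis $u_1,\dots,u_k$ of $d^\perp\cap\mathbb Z^n$, with lengths $\mu_1\le\dots\le\mu_k$, and extend it to a basis $u_1,\dots,u_n$ of $\mathbb Z^n$. Define
$$R=\min_{1\le i\le k}(\mu_1\cdots\mu_i)^{2/(i(i+1))}.$$
By (1) and (2), $1\le R\ll|d|^{2/(k(k+1))}$. Let the minimum be attained at $i=r$. If $r=1$, then $u_1^\perp$ has height $R$, and (3) gives $R_k(d)\ll R$. So assume $r\ge2$.

By the choice of $r$, we have $\mu_j\cdots\mu_r\le R^{j+\dots+r}$ for every $j\le r$. The geometric mean of $\mu_j,\dots,\mu_r$ is thus at most $R^{(j+r)/2}$. Consequently

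$$\mu_1\ge R,\qquad\mu_r\le R^r,\qquad\mu_j\mu_{j+1}\le R^{r+j}\quad(1\le j<r).\tag{6}$$

Put $H=R^r$, $B_i=H/\mu_i$ and $u=a_1u_1+\dots+a_ru_r$. Then $B_1\ge\dots\ge B_r\ge1$, and $V=u^\perp$ is of type I.

**Lemma 5.1.** *Let $j\ge1$. Every nonzero $p\in\bigwedge^{j+1}\mathbb Z[a]^n$ with $p\wedge u=0$ satisfies $\|p\|_B\gg H/R^j$.*

**Proof.** For $j\ge r$ this follows at once from (4). Let $j<r$, and put $u'=a_1u_1+\dots+a_{j+1}u_{j+1}$.

View $p$ as a polynomial in the variables $a_{j+2},\dots,a_r$ (there may be none). Among the monomials that occur, pick one of least total degree, say $a^\beta$. Its coefficient $p_\beta$ satisfies $p_\beta\wedge u'=0$. Let $q$ be a nonzero homogeneous component of $p_\beta$, of degree $\delta$ in $a_1,\dots,a_{j+1}$. Then $q\wedge u'=0$, and $\|p\|_B\gg\|q\|_B$ by (4). We distinguish three cases.

*Case 1: $q=a_{j+1}^\delta c$ with a constant $c$.* This includes $\delta=0$. We have $c\wedge u_i=0$ for all $i\le j+1$. So $c$ is a nonzero integer multiple of $u_1\wedge\dots\wedge u_{j+1}$, and $|c|\gg\mu_{j+1}$ by (1). If $\delta\ge1$, then $\|q\|_B\gg\mu_{j+1}B_{j+1}=H$. If $\delta=0$ and $j+1=r$, then $\|q\|_B\gg\mu_1\ge R=H/R^j$.

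The remaining possibility, $\delta=0$ and $j+2\le r$, cannot occur. Let $g$ be the coordinate of $p$ on $u_1\wedge\dots\wedge u_{j+1}$. The coordinate of $p\wedge u=0$ on $u_1\wedge\dots\wedge u_{j+2}$ shows that $a_{j+2}\,g$ lies in the ideal $(a_1,\dots,a_{j+1})$. Hence $g$ cannot contain the monomial $a^\beta$, which contradicts $c\neq0$.

*Case 2: $\delta\ge2$, and Case 1 does not apply.* Some monomial of $q$ involves a variable $a_i$ with $i\le j$. By (4) and (6),
$$\|q\|_B\gg B_jB_{j+1}\ge R^{2r-(r+j)}=H/R^j.$$

*Case 3: $\delta=1$.* We claim that $q=\xi\wedge u'$ for some $\xi\in\bigwedge^j\mathbb Z^n$. This is an instance of the exactness of the Koszul complex, and it can be seen directly. Write $q=\sum a_iq_i$, and let $l$ be the first index with $q_l\neq0$. The coefficients of $a_ia_l$ in $q\wedge u'=0$ give $q_l\wedge u_i=0$ for $i\le l$. So $q_l=\zeta\wedge u_1\wedge\dots\wedge u_l$ with $\zeta$ integral. Subtracting $\zeta\wedge u_1\wedge\dots\wedge u_{l-1}\wedge u'$ from $q$ makes $q_1,\dots,q_l$ vanish and preserves $q\wedge u'=0$. Repeating this step proves the claim.

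By (1), the values of $u'$ on the box contain a ball of radius $\gg H$ about the origin in the span of $u_1,\dots,u_{j+1}$. Let $v_1,\dots,v_{j+1}$ be an orthonormal basis of that span. Expand $\xi$ in an orthonormal basis of $\mathbb R^n$ that extends it. Each term involves only $j$ basis vectors and so misses some $v_i$. Therefore $\sum_i|\xi\wedge v_i|^2\ge|\xi|^2\ge1$, and $\|q\|_B\gg H$. ∎

We now verify (5). The Hodge star is a signed permutation of coordinates, and it identifies $\bigwedge^{n-2}V$ with $u\wedge K^n\subseteq\bigwedge^2K^n$. A subspace of dimension $j\ge1$ then has the form $E=u\wedge W$, where $u\in W$ and $\dim W=j+1$.

Choose $\xi_1,\dots,\xi_j\in W$ with $p(W)=u\wedge\xi_1\wedge\dots\wedge\xi_j$. Let $q\in\bigwedge^j(\bigwedge^2K^n)$ be the exterior product of the $j$ vectors $u\wedge\xi_i$. It does not depend on the choice, since both products are alternating multilinear functions of the $\xi_i\in W/Ku$.

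We claim that $q=\pm p(E)$. Let $\pi$ be a prime element of $\mathbb Z[a]$, and let $\mathcal O$ be the localization at $(\pi)$, a discrete valuation ring. The vector $u$ is primitive because $r\ge2$. Hence the $\xi_i$ can be chosen so that $u,\xi_1,\dots,\xi_j$ is part of a basis of $\mathcal O^n$. Then the $u\wedge\xi_i$ are part of a basis of $\bigwedge^2\mathcal O^n$. So $q$ has entries in $\mathcal O$, not all divisible by $\pi$. As $\pi$ was arbitrary, the claim follows.

At a real point with $u\ne0$, the map $x\mapsto u\wedge x$ is $|u|$ times an isometry on $u^\perp$. This gives $|p(E)|=|u|^{j-1}|p(W)|$ pointwise, and in particular $\deg p(W)\le\deg p(E)$. Since $\|u\|_B\ge H$, we obtain from (4) and Lemma 5.1 that
$$h_B(E)\gg H^{j-1}\cdot H/R^j.$$

This is (5). Theorem 4.4 yields $R_k(d)\ll R^{1+r\varepsilon}$ for every $\varepsilon>0$. Together with Lemmas 2.1 and 3.1, this proves the following theorem.

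**Theorem 5.2.** *Fix $k\ge1$ and $\varepsilon>0$. Every course with $k+1$ holes of length at most $\Delta$ can be played with $k$ integral stroke lengths and $O(\Delta^{2/(k(k+1))+\varepsilon})$ strokes. The course $(1,X,\dots,X^k)$, with $\Delta=X^k$, needs $\Omega(\Delta^{2/(k(k+1))})$ strokes even with $k$ real stroke lengths.*

## 6. The case with two stroke lengths

Here a polynomial obstruction will give rise to a form that vanishes to high order at $d$. We first show that such a form cannot be small.

Let $Y$ be a lattice. A form $F$ on its real span is *integral* if it has integer coefficients in a basis of $Y$. We write $|F|$ for its maximum absolute value on the unit ball. We call $F$ *linear along $d$* if $F(x+td)$ has degree at most 1 in $t$.

**Lemma 6.1.** *Let $Y$ have rank $r+1\ge2$, let $0\ne d\in Y$, and let $U$ be the lattice of integral linear forms that vanish at $d$. Suppose that $\lambda_1(Y)\ge c$ and $\lambda_1(U)\ge c$, where $c>0$. Then every nonzero integral form $F$ of degree $\delta$ that is linear along $d$ satisfies*
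$$\Psi(Y,F):=\frac{|F|\det Y}{\lambda_1(Y)}\gg1,$$
*with a constant depending only on $c$, $r$ and $\delta$.*

**Proof.** We use induction on $r$. Note that $|F_1F_2|\asymp|F_1||F_2|$ for forms of bounded degree.

Let $r=1$. If $\delta=0$, the claim follows from $\det Y\gg\lambda_1(Y)^2$. Otherwise $F=u^{\delta-1}\ell$, where $u$ generates $U$ and $\ell$ is a nonzero integral linear form. The dual of a planar lattice $Y$ is a rotated copy of $Y/\det Y$. So $|F|\gg|\ell|\ge\lambda_1(Y)/\det Y$.

Now let $r\ge2$. Multiply all lengths in $Y$ by $t$, keeping the coefficients of $F$. This divides $\lambda_1(U)$ by $t$ and multiplies $\Psi$ by $t^{r-\delta}$. We scale in a direction that does not increase $\Psi$, until one hypothesis becomes tight. We also use the standard fact that projecting a lattice orthogonally along a shortest vector leaves at least half of its first minimum.

*Case 1: $\delta\ge r$.* Scale up until $\lambda_1(U)=c$, and let $u\in U$ have norm $c$. The lattice $Y'=Y\cap\ker u$ contains $d$, and it satisfies $\det Y'=c\det Y$ and $\lambda_1(Y')\ge\lambda_1(Y)$. Its integral linear forms vanishing at $d$ make up the projection of $U$ along $u$, whose first minimum is at least $c/2$.

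Write $F=u^iG$ with $u\nmid G$, and let $F'$ be the restriction of $G$ to $\ker u$. It is nonzero, integral and linear along $d$, and $|F'|\ll|F|$. By induction, $\Psi(Y,F)\gg\Psi(Y',F')\gg1$.

*Case 2: $\delta<r$.* Scale down until $\lambda_1(Y)=c$, and let $y\in Y$ have length $c$. The projection $Y'$ of $Y$ along $y$ satisfies $\det Y'=c^{-1}\det Y$ and $\lambda_1(Y')\ge c/2$. Its dual consists of the integral linear forms on $Y$ that vanish at $y$.

If $d$ is parallel to $y$, this dual is $U$. Then both $Y'$ and its dual have first minimum $\gg1$, so $\det Y'\asymp1$ and $\det Y\asymp1$. By (1), $Y$ has a basis of bounded vectors. Hence $|F|\gg1$, and the claim holds.

Otherwise, $d$ has a nonzero image $d'\in Y'$, and the integral linear forms on $Y'$ that vanish at $d'$ belong to $U$. Let $F'(x)$ be the leading coefficient of $F(x+ty)$ as a polynomial in $t$. It is invariant under translation by $y$, so it is a nonzero integral form on $Y'$. It is linear along $d'$, and $|F'|\ll|F|$. Again $\Psi(Y,F)\gg\Psi(Y',F')\gg1$. ∎

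Now let $k=2$ and $n\ge3$. Dividing by a common factor, we may assume $\gcd(d_1,\dots,d_n)=1$. The projection of $\mathbb Z^n$ onto $d^\perp$ has determinant $1/|d|$. Take a reduced basis $w_1^\perp,\dots,w_{n-1}^\perp$ of it, and lift this to a basis $d,w_1,\dots,w_{n-1}$ of $\mathbb Z^n$. Put $\nu_i=|d\wedge w_i|=|d||w_i^\perp|$, and define
$$R=(\nu_1\cdots\nu_{n-1})^{1/(2n-3)},\qquad H=R^2,\qquad B_i=H/\nu_i,\qquad\kappa=|d|/H.$$

By (1), $R\asymp|d|^{(n-2)/(2n-3)}$. In particular $\kappa\gg1$ and $|d|\ll H^2$. Moreover $B_1\ge\dots\ge B_{n-1}$ and $B_1\cdots B_{n-1}=R$.

If $\nu_1\le R$, then (3) gives $R_2(d)\ll R$. Otherwise $B_1<R$, and so $B_2>1$. Let $r\ge2$ be the last index with $B_r\ge1$. Then

$$B_1\cdots B_r\ge R.\tag{7}$$

Put $w=a_1w_1+\dots+a_rw_r$. The space $V=Kd+Kw$ is of type II.

**Lemma 6.2.** *Every nonzero $z\in V\cap\mathbb Z[a]^n$ satisfies $\|z\|_B\gg B_1\cdots B_r$.*

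**Proof.** Write $z=Qd-Pw$. The coordinates of $z$ in our basis show that $Q$, $Pa_1$ and $Pa_2$ lie in $\mathbb Z[a]$. Hence so does $P$. By (4) we may pass to a nonzero homogeneous component of $z$. Then $Q$ and $P$ are forms of degrees $\delta$ and $\delta-1$, one of which may vanish.

On the lattice $Y$ with basis $d,w_1,\dots,w_r$, define
$$F\big(x_0d+w(a)\big)=Q(a)+x_0P(a).$$
This form is nonzero, integral and linear along $d$.

A nonzero integral linear form on $Y$ that vanishes at $d$ takes a nonzero integer value at some $w_i^\perp$ with $i\le r$. Since $|w_i^\perp|=1/(\kappa B_i)$, its norm is at least $\kappa$. Also $\lambda_1(Y)\ge1$. So Lemma 6.1 applies after scaling $Y$ by $\kappa$, and it gives

$$|F|\det Y\gg\kappa^{\delta-r}.\tag{8}$$

We bound the left side from above. Write $w=\varphi d+w^\perp$ with $w^\perp\perp d$. Then $z=(Q-P\varphi)d-Pw^\perp$ is an orthogonal decomposition, and $\|w^\perp\|_B\ge1/\kappa$. With (4) we get
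$$\|Q-P\varphi\|_B\le\|z\|_B/|d|,\qquad\|P\|_B\ll\kappa\|z\|_B.$$

If $|x_0d+w(a)|\le1$, then $|x_0+\varphi(a)|\le1/|d|$, and $|a_i|\ll\kappa B_i$ by (1). Since $F=(Q-P\varphi)+(x_0+\varphi)P$, homogeneity gives
$$|F|\ll\kappa^\delta\|z\|_B/|d|.$$
Finally, Hadamard's inequality gives $\det Y\le|d|\kappa^{-r}/(B_1\cdots B_r)$. Substituting both bounds into (8) proves the lemma. ∎

By Lemma 6.2 and (7), every line $E\subseteq V$ has $h_B(E)\gg R=H/R$. The vector $d\wedge w$ is primitive because $r\ge2$, so $h_B(V)\ge B_1\nu_1=(H/R)^2$. Thus (5) holds, and Theorem 4.4 yields $R_2(d)\ll R^{1+2\varepsilon}$. Together with Lemmas 2.1 and 3.2, this proves the following theorem.

**Theorem 6.3.** *Fix $n\ge3$ and $\varepsilon>0$. Every course with $n$ holes of length at most $\Delta$ can be played with two integral stroke lengths and $O(\Delta^{(n-2)/(2n-3)+\varepsilon})$ strokes. The course $(1,X,\dots,X^{n-2},X^{2n-3})$, with $\Delta=X^{2n-3}$, needs $\Omega(\Delta^{(n-2)/(2n-3)})$ strokes even with two real stroke lengths.*

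## 7. The remaining cases

**Lemma 7.1.** *For $k<l<n$ we have $\theta(n,k)\le\theta(n,l)+\theta(l,k)$. For $k+1<n$ we have $1/\theta(n,k+1)\ge1+1/\theta(n,k)$.*

**Proof.** Take the integral solution of Lemma 2.1 with $l$ stroke lengths. These lengths are $O(|d|)$, and we may assume that they are positive. Regard them as a new course with $l$ holes, and play it with $k$ lengths. Replace each original stroke by the strokes for the corresponding new hole. The resulting number of strokes is at most the product of the two objective values, which proves the first claim.

For the second claim, let $\theta>\theta(n,k)$ and $X=\lceil|d|^{\theta/(1+\theta)}\rceil$. Write $d=Xd'-z$ with $d_i'=\lceil d_i/X\rceil$. Then $|z|\ll X$ and $R_k(d')\ll|d'|^\theta\ll X$. Hence $R_{k+1}(d)\ll X$. ∎

The first inequality and Theorem 5.2 give
$$\theta(n,k)\le\sum_{i=k}^{n-1}\frac2{i(i+1)}=\frac{2(n-k)}{kn}.$$
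The second inequality and Theorem 6.3 give $1/\theta(n,k)\ge k+1/(n-2)$ for $k\ge2$. Lemma 3.1 supplies the bound in the other direction.

**Theorem 7.2.** *For $2\le k<n$,*
$$\max\Big\{k+\frac1{n-2},\ \frac{kn}{2(n-k)}\Big\}\ \le\ \frac1{\theta(n,k)}\ \le\ \frac{(n-1)\min\{n,2k\}}{2(n-k)}.$$
*The two sides differ by a factor of at most $(n-1)/\max\{k,n-k\}<2$.*

## 8. Conclusions

We have determined the worst-case exponent of the golf problem for $k=2$ and for $k=n-1$. Theorem 7.2 shows that positional notation never gives the right exponent when $2\le k<n$. It also determines $\theta(n,k)$ asymptotically when $k/n$ tends to 0 or to 1.

The first open case is $n=5$ and $k=3$, where our bounds are $1/5\le\theta(5,3)\le4/15$. We also do not know whether the factor $\Delta^\varepsilon$ in Theorems 5.2 and 6.3 can be removed.

It remains to answer the architect. *How many strokes can nine holes force against two stroke lengths?* The answer is $\Delta^{7/15+o(1)}$, and the course $1,X,\dots,X^7,X^{15}$ attains this exponent. *And against eight stroke lengths?* Then the answer is only $\Delta^{1/36+o(1)}$, attained by the course $1,X,\dots,X^8$.
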